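# Asymptotically Optimal Bandwidth Selection for Errors-in-Variables Regression with Ordinary Smooth Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study bandwidth choice for the deconvolution kernel regression estimator. For ordinary smooth measurement error, we show that a leave-one-out criterion with a smooth weight and no pilot bandwidth satisfies an oracle inequality with leading constant one, over a continuum of shrinking bandwidths with polynomially small variance. The result needs mild moment conditions and a bounded design density that is continuous and positive on the region of interest, but no smoothness of the regression function. The selected bandwidth is asymptotically optimal in the sense of Härdle and Marron (1985) whenever the oracle loss exceeds $1/n$ by a power of $n$. The result extends to several covariates, and to an error characteristic function estimated at nearly the root-$n$ rate. For one covariate and a bias of exact polynomial order, we also bound the relative error of the selected bandwidth and find the limiting inefficiency of the leave-one-out selector of Dong, Otsu and Taylor (2023). That selector is suboptimal when its pilot has the order of the optimal bandwidth.

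## 1. Introduction

Covariates taken from surveys or clinical readings are seldom exact, and a regression that treats them as exact remains biased however large the sample. Deconvolution removes this bias, at the price of a variance that grows quickly as the bandwidth shrinks.

The bandwidth must therefore be chosen well, yet ordinary cross-validation is unavailable because it evaluates the fit at the true covariates. We consider this problem in the model

$$Y=m(X)+U,\qquad E[U|X]=0,\qquad W=X+\epsilon. \tag{1}$$

An i.i.d. sample $\{Y_j,W_j\}_{j=1}^n$ is observed, $X$ has density $f$, and $\epsilon$ is independent of $(Y,X)$ with characteristic function $\varphi$. Write $u^{\rm ft}(t)=\int e^{\mathrm itx}u(x)dx$. For a kernel $K$, the estimator of Fan and Truong (1993) is

$$\hat m_h(x)=\frac{\sum_jY_jL_h(x-W_j)}{\sum_jL_h(x-W_j)},\qquad L_h^{\rm ft}(t)=\frac{K^{\rm ft}(ht)}{\varphi(t)}. \tag{2}$$

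Its loss under a weight $w$ is

$$R_n(h)=\int\{\hat m_h(x)-m(x)\}^2f(x)w(x)dx. \tag{3}$$

Dong, Otsu and Taylor (2023), hereafter DOT, estimate the prediction error through a second deconvolution with a pilot bandwidth. Their main theorem is that the loss at the selected bandwidth tends to zero. They leave open whether its ratio to the smallest attainable loss tends to one, as Härdle and Marron (1985) proved for error-free data.

This paper settles that question for their leave-one-out selector when the bias has exact order $h^p$, and gives a selector that needs no pilot. For ordinary smooth errors, the pilot-free selector matches the oracle loss up to an explicit remainder without any smoothness of $m$ (Theorem 1). Under the bias condition, it attains the analogues of the rates of Härdle, Hall and Marron (1988), up to arbitrarily small powers of $n$ (Theorem 2). The selector of DOT is then optimal with a suitably undersmoothed pilot, but not with a pilot of the optimal order (Theorem 3).

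Several earlier results are close. For *density* deconvolution, optimality of cross-validation was established by Hesse (1999) and Youndjé and Wells (2002). For regression, Delaigle and Hall (2008) proposed a SIMEX selector, and Woolsey and Huang (2025) proposed a selector based on complex-valued errors for circular responses. Comte and Taupin (2007) estimate $mf$ and $f$ adaptively and obtain the worse of the two rates for their ratio. Chichignoud et al. (2017) obtain adaptive pointwise rates for a wavelet estimator. To our knowledge, no selector for (2) has been shown to attain the oracle loss with constant one under ordinary smooth errors.

The device behind our criterion is not new. Unbiased correction of a loss goes back to Stefanski (1989), and to Hong and Tamer (2003) for Laplace errors. Butucea and Taupin (2008) applied it to squared loss with a smooth weight for parametric $m$. The new part is its analysis when the fitted function is a ratio of estimators that becomes rougher with $n$. We show that $w\hat m_h$ and $w\hat m_h^2$ have almost no frequency content beyond $1/h$, however rough $m$ is. A comparison of two bandwidths therefore amplifies noise only at the frequencies that those bandwidths already use.

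The optimality results concern ordinary smooth errors. For supersmooth errors we show only that, under the bias condition, the selector of DOT reproduces its pilot. We do not treat their out-of-bag selector.

Section 2 presents the selectors and the main results. Section 3 covers unknown error distributions and several covariates. The proofs are in the Appendix.

## 2. Methodology

Let $r_h=\sup_{|t|\le1/h}|\varphi(t)|^{-1}$ and $v_h=r_h^2/(nh)$. The latter bounds the order of the variance of (2). Let $q>2$ be the number of finite moments assumed for $Y$. Fix $\delta>0$ and a sequence $1\ge H_n\to0$, which may decrease arbitrarily slowly, and define

$$\mathcal A_n=\mathcal A_n(\delta)=\{h\in(0,H_n]:\ v_h\le n^{-\delta},\ nh\ge n^{2/q+\delta}\}. \tag{4}$$

The search set $\mathcal H_n$ is any nonempty subset of $\mathcal A_n$ and may depend on the data. The oracle loss is $R_n^*=\inf_{h\in\mathcal H_n}R_n(h)$. A minimiser of a criterion means any point of $\mathcal H_n$ at which the criterion is within $1/n$ of its infimum.

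We abbreviate "with probability approaching one" to w.p.a.1. Borrowing notation from Erdős, Knowles and Yau (2013), we write $A\prec B$, or $A=O_\prec(B)$, if for every $\eta>0$ we have $|A|\le n^\eta B$ w.p.a.1, simultaneously for all values of any indices involved.

### 2.1. Leave-One-Out Approach without a Pilot

When $1/\varphi$ grows polynomially, define for smooth compactly supported $u$

$$\mathcal Du(z)=\frac1{2\pi}\int e^{\mathrm itz}\frac{u^{\rm ft}(-t)}{\varphi(t)}dt. \tag{5}$$

Then $E[\mathcal Du(x+\epsilon)]=u(x)$ for every $x$. Let $\hat m_{h,j}$ be (2) computed without observation $j$, and let $\hat h$ minimise

$$\mathrm{CV}(h)=\frac1n\sum_{j=1}^n\mathcal D\big[w\{\hat m_{h,j}^2-2Y_j\hat m_{h,j}\}\big](W_j). \tag{6}$$

We set the criterion to $+\infty$ if a denominator vanishes on the support of $w$. Given the other observations, the $j$th term has mean $\int(\hat m_{h,j}-m)^2fw-\int m^2fw$. For Laplace errors with $\varphi(t)=(1+s^2t^2)^{-1}$, we have $\mathcal Du=u-s^2u''$, so (6) needs no numerical integration.

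**Assumption.**

- **(1):** *The sample is i.i.d. from (1), $\epsilon$ is independent of $(Y,X)$, $\varphi$ has no zeros, and $E|Y|^q<\infty$ for some $q>2$.*
- **(2):** *$f$ and $E[Y^2|X=\cdot]$ are bounded, and $f$ is positive and continuous at each point of a compact set $S$.*
- **(3):** *$K$ is real, $\int K=1$, $\int(1+|u|)|K(u)|du<\infty$, and $K^{\rm ft}$ is supported on $[-1,1]$.*
- **(4):** *$t^\beta\varphi(t)\to c_\epsilon\ne0$ as $t\to+\infty$, for some $\beta\ge0$.*
- **(5):** *$w=w_n$ is deterministic, takes values in $[0,1]$ and vanishes outside $S$. With $\sigma^2(x)=\mathrm{Var}(Y|X=x)$, $\liminf_nE[\sigma^2(X)w(W)]>0$.*
- **(6):** *$w$ is infinitely differentiable, with $\|w^{(i)}\|_\infty\le C_iH_n^{-i}$ for each $i$.*

Assumptions (1) and (2) replace the eight moments and the differentiability conditions of DOT; $m$ may be discontinuous. Assumption (4) is the usual ordinary smooth condition and covers Laplace and gamma errors. Assumption (5) excludes noiseless regression. Assumption (6) allows a fixed smooth weight, or an indicator smoothed over a distance $H_n$.

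Put $K_h=h^{-1}K(\cdot/h)$ and $m_h=K_h*(mf)/(K_h*f)$, and define

$$\alpha=\frac1{4\beta+2},\qquad \psi(T)=T\big\{(nT)^{-\alpha}+\min(T^{1/2},n^{-\delta/2})\big\}.$$

**Theorem 1.** *Under Assumptions (1)–(6),*

$$R_n(\hat h)-R_n^*\prec\psi(R_n^*)+n^{-1}. \tag{7}$$

*In particular,*

$$R_n(\hat h)/R_n^*\xrightarrow{p}1$$

*if $R_n^*\ge n^{-1+\gamma}$ w.p.a.1 for some $\gamma>0$. This condition holds if $H_n$ is bounded by a negative power of $n$. It also holds if $\int(m_h-m)^2fw\ge ch^a$ on $\mathcal A_n$ for some $a,c>0$.*

The first sufficient condition is the type of range restriction used by Härdle and Marron (1985), and it asks nothing of $m$.

Theorem 1 also yields adaptation to the smoothness of $m$ alone. If $m$ is Hölder continuous of order $s\le1$, then $|m_h-m|\le Ch^s$ on $S$. If $\mathcal H_n$ contains a bandwidth of order $n^{-1/(2s+2\beta+1)}$, then (7) and Lemma 5 give $R_n(\hat h)=O_p(n^{-2s/(2s+2\beta+1)})$, with no condition on $f$ beyond Assumption (2).

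More can be said when the bias has an exact order. Write $g=mf$.

**Assumption.**

- **(7):** *For an integer $p\ge1$, $f$ and $g$ have bounded continuous $p$th derivatives. Also $\int|u|^p|K|<\infty$, $\int u^iK=0$ for $1\le i<p$, and $\mu_p=\int u^pK\neq0$. Outside a finite set, $w_n$ converges locally uniformly to a continuous $w_\infty$. Finally,*
$$A=(\mu_p/p!)^2\int(g^{(p)}-mf^{(p)})^2w_\infty/f>0.$$

Under Assumptions (1)–(5) and (7), Lemma 7 shows that, uniformly on $\mathcal A_n$,

$$R_n(h)=\{1+o_p(1)\}\Big\{Ah^{2p}+\frac{\Sigma}{nh^{2\beta+1}}\Big\}, \tag{8}$$

where

$$\Sigma=\frac{\int|t|^{2\beta}|K^{\rm ft}(t)|^2dt}{2\pi|c_\epsilon|^2}\,E\Big[\{Y-m(W)\}^2\frac{w_\infty(W)}{f(W)}\Big]>0.$$

The leading term is minimised at $h_0=\{(2\beta+1)\Sigma/(2pAn)\}^{1/(2p+2\beta+1)}$. We call the search set *wide* if $\mathcal H_n=[\underline h_n,H_n]\subset\mathcal A_n$, with $\underline h_n/h_0\to0$ and $H_n/h_0\to\infty$.

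**Theorem 2.** *Suppose that Assumptions (1)–(7) hold and the search set is wide. Then $\hat h/h_0\xrightarrow{p}1$, and $\hat h$ is asymptotically optimal for the loss (3) with either weight $w_n$ or $w_\infty$. If also $K^{\rm ft}$ is infinitely differentiable and $h^\circ$ is an exact minimiser of $R_n$ on $\mathcal H_n$, then*

$$\frac{\hat h}{h^\circ}-1\prec n^{-1/(4p+4\beta+2)},\qquad\frac{R_n(\hat h)}{R_n^*}-1\prec n^{-1/(2p+2\beta+1)}.$$

Taking $w_n$ to be a smoothed indicator of an interval $\mathcal X$ gives optimality for exactly the loss used by DOT. For $\beta=0$ and $p=2$, the rates are $n^{-1/10}$ and $n^{-1/5}$, as in Härdle, Hall and Marron (1988).

### 2.2. Leave-One-Out Approach with a Pilot

For a pilot $b\in\mathcal A_n$, which may depend on the data, let $\tilde h$ minimise

$$\frac1n\sum_{j=1}^n\int\{Y_j-\hat m_{h,j}(x)\}^2L_b(x-W_j)w(x)dx. \tag{9}$$

With $w=1_{\mathcal X}$, this is the leave-one-out selector of DOT. Assumption (6) is not needed here.

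**Theorem 3.** *Suppose that Assumptions (1)–(3), (5) and (7) hold.*

*(i) Suppose that Assumption (4) holds, the search set is wide, and $b/h_0\xrightarrow{p}\lambda\in[0,\infty)$. If $\lambda=0$, suppose also that $b^{2\beta}\ge n^\gamma h_0^{2\beta+1}$ w.p.a.1 for some $\gamma>0$. Let $z_\lambda$ be the positive root of $z^{p+2\beta+1}(z^p-\lambda^p)=1$. Then*

$$\frac{\tilde h}{h_0}\xrightarrow{p}z_\lambda,\qquad\frac{R_n(\tilde h)}{R_n^*}\xrightarrow{p}\frac{(2\beta+1)z_\lambda^{2p}+2pz_\lambda^{-2\beta-1}}{2p+2\beta+1}.$$

*The last limit equals one if and only if $\lambda=0$.*

*(ii) Suppose instead that $\varphi(t)$ decays faster than every power of $t$, and $b\in\mathcal H_n=[\underline h_n,H_n]\subset\mathcal A_n$. Then $\tilde h/b\xrightarrow{p}1$ and*

$$R_n(\tilde h)/R_n^*=\{1+o_p(1)\}(b/\underline h_n)^{2p}.$$

The reason is that (9) measures distance to $m_b$ rather than to $m$, and so understates the bias. A pilot tuned for estimating $f$ with the same kernel has the order of $h_0$, and therefore leads to oversmoothing. With Laplace errors and $p=2$, even the pilot $b=h_0$ gives $z_1\approx1.16$ and a loss about 22% above the oracle. Theorem 3 concerns kernels of finite order, as in the theory of DOT, and not the infinite-order kernel of their simulations.

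## 3. Generalizations

### 3.1. Unknown Measurement Error

Suppose that only an estimate $\hat\varphi$ is available. It may depend on the regression sample in any way.

**Assumption.**

- **(8):** *$\hat\varphi(-t)=\overline{\hat\varphi(t)}$ and $\sup_{|t|\le n}|\hat\varphi(t)-\varphi(t)|\prec n^{-1/2}$.*

In the repeated measurement setting of DOT, $\epsilon$ is symmetric and i.i.d. copies $\epsilon_1^r,\dots,\epsilon_n^r$ of it are observed. If $E|\epsilon|<\infty$, their estimator $\hat\varphi(t)=|n^{-1}\sum_j\cos(t\epsilon_j^r)|$ satisfies Assumption (8), by Hoeffding's inequality on a grid of mesh $1/n$.

Using the truncation of Neumann (1997), replace $1/\varphi$ in (2) and (5) by

$$G(t)=1\{|\hat\varphi(t)|\ge n^{-1/2},\ |t|\le n\}/\hat\varphi(t).$$

Denote the resulting estimator, loss and selector by $\check m_h$, $\check R_n$ and $\check h$.

**Theorem 4.** *Under Assumptions (1)–(6) and (8), the conclusions of Theorem 1 hold with $\check R_n(\check h)$ in place of $R_n(\hat h)$, and with $R_n^*$ unchanged.*

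The feasible procedure thus matches an oracle that knows the error distribution. The search set can be made feasible too: if $\hat\varphi$ replaces $\varphi$ in (4), the resulting set lies between $\mathcal A_n(2\delta)$ and $\mathcal A_n(\delta/2)$ w.p.a.1.

### 3.2. Multivariate Regression

Let $X\in\mathbb R^d$. Use the product kernel $\prod_kK(u_k)$ and a bandwidth vector $h\in(0,H_n]^d$. Put

$$|h|=\prod_kh_k,\qquad ht=(h_kt_k)_k,\qquad\Omega_h=\{t:\|ht\|_\infty\le1\},\qquad r_h=\sup_{\Omega_h}|\varphi|^{-1}.$$

Replace $h$ by $|h|$ in $v_h$, in the last inequality of (4), and in the bias condition of Theorem 1. Replace $2\pi$ by $(2\pi)^d$ in (5), read $|t|$ as $\|t\|_\infty$, and impose Assumption (6) in each coordinate.

**Assumption.**

- **(4'):** *The components of $\epsilon$ are independent, and the $k$th satisfies Assumption (4) with exponent $\beta_k\ge0$.*

**Theorem 5.** *With Assumption (4') in place of Assumption (4) and $\beta=\max_k\beta_k$, Theorems 1 and 4 hold in every fixed dimension $d$.*

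The search may cover all bandwidth vectors in $\mathcal A_n$. Correctly measured covariates are included by taking $\epsilon_k=0$ and $\beta_k=0$.

## Appendix A. Mathematical proofs

Theorems 1 and 4 and Lemmas 1–6 are proved in dimension $d$, reading Assumption (4) as (4'). This proves Theorem 5. The positive constants $c,C$ do not depend on $n$ or on any bandwidth.

Write $\|u\|^2=\int u^2fw$, and let $\|\cdot\|_2$ be the unweighted $L^2$ norm. Then $\|uw\|_2\le C\|u\|$. Put $g_0=f$, $g_1=mf$ and $\tau=n^{1/q}$. Since $nP(|Y|>\tau)\to0$, we have $\max_j|Y_j|\le\tau$ w.p.a.1.

A *multiplier pair* $(\kappa,b)$ consists of $b\in\mathcal A_n$ and a deterministic function $\kappa$ that vanishes outside $\Omega_b$, with $|\kappa|\le C$ and $\kappa(-t)=\overline{\kappa(t)}$. Define $L_\kappa^{\rm ft}=\kappa/\varphi$ and

$$\hat g_{s,\kappa}=n^{-1}\sum_jY_j^sL_\kappa(\cdot-W_j),\qquad s=0,1.$$

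The mean $g_{s,\kappa}$ of $\hat g_{s,\kappa}$ has Fourier transform $\kappa g_s^{\rm ft}$. Plancherel's identity and Fourier inversion give

$$\|L_\kappa\|_2\le C\sqrt{nv_b},\qquad\tau\|L_\kappa\|_\infty/n\le C\sqrt{v_b},\qquad\|g_{s,\kappa}\|_2\le C. \tag{10}$$

For $\kappa(t)=K^{\rm ft}(ht)$ we write $\hat f_h,\hat g_h,f_h,g_h$, so that $m_h=g_h/f_h$. Define

$$\mathrm{CV}_\kappa(h)=\frac1n\sum_j\int(\hat m_{h,j}^2-2Y_j\hat m_{h,j})L_\kappa(\cdot-W_j)w,\qquad Q_\kappa(u)=\int(u^2g_{0,\kappa}-2ug_{1,\kappa})w.$$

Let $\hat Q_\kappa$ be $Q_\kappa$ with $\hat g_{s,\kappa}$ in place of $g_{s,\kappa}$. All three are linear in $\kappa$.

Under Assumption (4), $|\varphi(t)|\asymp\prod_k(1+|t_k|)^{-\beta_k}$, so $r_h\asymp\rho_h:=\prod_kh_k^{-\beta_k}$. Since $2\beta_k\le(2\beta_k+1)(1-2\alpha)$ for each $k$,

$$r_h^2/n\le Cn^{-1}(nv_h)^{1-2\alpha}. \tag{11}$$

### A.1. Proof of Theorem 1

Fix a small $\nu>0$ and put $\theta=n^\nu$. For $h\in\mathcal A_n(\delta)$, form $b(h)$ by rounding each $h_k/\theta$ down to a power of $1/2$. Then

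$$r_{b(h)}\le C\theta^{d\beta}r_h,\qquad v_{b(h)}\le C\theta^{d(2\beta+1)}v_h.$$

Hence $b(h)\in\mathcal A_n(\delta/2)$ if $\nu$ is small and $n$ is large.

Given $h$ and $h'$, let $\kappa_1$ and $\kappa_2$ be the indicators of $\Omega_{b(h)}$ and $\Omega_{b(h')}\setminus\Omega_{b(h)}$. Only $O(\log^{2d}n)$ such functions arise. Their sum $\kappa$ equals one on $\Omega_{h/\theta}\cup\Omega_{h'/\theta}$.

By Parseval's identity, $\mathrm{CV}(h)-\mathrm{CV}_\kappa(h)$ is the average over $j$ of

$$(2\pi)^{-d}\int e^{\mathrm it\cdot W_j}\{w\hat m_{h,j}^2-2Y_jw\hat m_{h,j}\}^{\rm ft}(-t)\frac{1-\kappa(t)}{\varphi(t)}dt.$$

Likewise, $R_n(h)-\|m\|^2-Q_\kappa(\hat m_h)$ equals

$$(2\pi)^{-d}\int\{(w\hat m_h^2)^{\rm ft}(-t)g_0^{\rm ft}(t)-2(w\hat m_h)^{\rm ft}(-t)g_1^{\rm ft}(t)\}\{1-\kappa(t)\}dt.$$

By Lemma 6, both are $O(n^{-2})$ w.p.a.1. The same holds with $h'$ in place of $h$.

Put

$$\Delta(h,h')=\{\mathrm{CV}(h)-R_n(h)\}-\{\mathrm{CV}(h')-R_n(h')\}.$$

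Apply Lemma 4, with $\delta/2$ in place of $\delta$, to $(\kappa_1,b(h))$ and $(\kappa_2,b(h'))$, and add the results. This gives

$$\Delta(h,h')\prec\frac{r_h+r_{h'}}{\sqrt n}\big(\|m_h-m_{h'}\|+\sqrt{v_h+v_{h'}}\big)+(v_h+v_{h'})^{3/2}, \tag{12}$$

at first with an extra factor $\theta^C$, where $C$ depends only on $d$ and $\beta$. The factor can be dropped, because $\nu$ is arbitrary and $\Delta$ does not depend on it.

Let $T=R_n(h)+R_n(h')+1/n$. Lemma 5 gives $\|m_h-m_{h'}\|^2+v_h+v_{h'}\prec T$. Together with (11), (12) and $v_h,v_{h'}\le n^{-\delta}$, this yields

$$\Delta(h,h')\prec\psi(T)\quad\text{uniformly in }h,h'\in\mathcal A_n. \tag{13}$$

Now take $h=\hat h$, and take $h'\in\mathcal H_n$ with $R_n(h')\le R_n^*+1/n$. For $0<\eta<\delta/4$, w.p.a.1,

$$R_n(\hat h)\le R_n^*+2/n+n^\eta\psi(T),\qquad\text{so}\qquad T\le2R_n^*+4/n+n^\eta\psi(T).$$

If $nT\ge n^{2\eta/\alpha}$, then $4/n+n^\eta\psi(T)=o(T)$. In that case $T\le3R_n^*$ for large $n$, and $\psi(T)\le3^{3/2}\psi(R_n^*)$. Otherwise $R_n(\hat h)\le T\le n^{-1+2\eta/\alpha}$. As $\eta$ is arbitrary, (7) follows.

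If $R_n^*\ge n^{-1+\gamma}$, then (7) gives $R_n(\hat h)/R_n^*-1\prec n^{-\alpha\gamma}+n^{-\delta/2}$. Finally, each sufficient condition makes $\|m_h-m\|^2+1/(n|h|)$ exceed $1/n$ by a fixed power of $n$, uniformly on $\mathcal A_n$. Lemma 5 transfers this bound to $R_n^*$. ∎

### A.2. Proof of Theorem 2

Put

$$F_\lambda(z)=(z^p-\lambda^p)^2+\frac{2p}{2\beta+1}z^{-2\beta-1}.$$

By (8), $R_n(zh_0)=\{1+o_p(1)\}Ah_0^{2p}F_0(z)$ uniformly, for both weights $w_n$ and $w_\infty$. The function $F_0$ has its unique minimum at $1$ and diverges at $0$ and $\infty$. Theorem 1 therefore gives the first assertions, and also $h^\circ/h_0\xrightarrow{p}1$.

For the rates, write $h=h_0e^y$ with $y\in[-1,1]$. We use the Landau–Kolmogorov inequality on this interval: for $0<i<M$,

$$\|F^{(i)}\|_\infty\le C_M\big(\|F\|_\infty+\|F\|_\infty^{1-i/M}\|F^{(M)}\|_\infty^{i/M}\big). \tag{14}$$

*Derivative of the error.* Let $\Gamma(y)=\Delta(h_0e^y,h_0)$. Since $nh_0^{2p}\asymp h_0^{-2\beta-1}$, (13) gives $\Gamma\prec h_0^{2p+1/2}$.

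The functions $h^k\partial_x^k\partial_y^i\hat f_h$ and $h^k\partial_x^k\partial_y^i\hat g_h$ have multiplier $J(ht)$, where $J(s)=(-\mathrm is)^k(s\partial_s)^iK^{\rm ft}(s)$. This $J$ is the Fourier transform of a Schwartz function, so their means are bounded. By Lemma 2 and (10), they and their leave-one-out versions are bounded on $S$ w.p.a.1. Hence $\partial_x^k\partial_y^i\hat m_{h,j}=O(h^{-k})$ on $S$, and likewise for $\hat m_h$.

We also have $|\mathcal Du|\le C\sum_{k\le\beta+3}\|u^{(k)}\|_1$. It follows that, w.p.a.1, $\|\Gamma^{(M)}\|_\infty\le C_Mn^C$, with an exponent $C$ that does not depend on $M$. Taking $M$ large in (14) gives

$$\|\Gamma'\|_\infty\prec h_0^{2p+1/2}.$$

*Convexity of the loss.* Let $N_y=\hat g_h-m\hat f_h$, so that $R_n(h)=\|N_y/\hat f_h\|^2$. For $i\ge1$, the multiplier $(s\partial_s)^iK^{\rm ft}$ vanishes to order $p$ at zero. By Taylor's theorem, $\partial_y^iN_y$ therefore has mean $O(h^p)$ on $S$ for every $i\geq0$. Together with (10), this gives

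$$E\|\partial_y^iN_y\|^2\le C(h^{2p}+v_h)\le Ch_0^{2p}.$$

The inequality $\sup_y\|F_y\|^2\le C\int_{-1}^1(\|F_y\|^2+\|\partial_yF_y\|^2)dy$ then gives $\sup_y\|\partial_y^iN_y\|^2=O_p(h_0^{2p})$. So the third $y$-derivative of $R_n/(Ah_0^{2p})$ is uniformly $O_p(1)$.

Apply (14) with $i=2$ and $M=3$ to the difference between this function and $F_0(e^y)$. Its second derivative converges uniformly in probability to that of $F_0(e^y)$, which is bounded away from zero.

*Conclusion.* The points $\hat y$ and $y^\circ$ corresponding to $\hat h$ and $h^\circ$ are interior w.p.a.1. Therefore

$$ch_0^{2p}|\hat y-y^\circ|^2\le R_n(\hat h)-R_n^*\le n^{-1}+\|\Gamma'\|_\infty|\hat y-y^\circ|.$$

Since $n^{-1}\le Ch_0^{2p+1}$, we obtain $\hat y-y^\circ\prec h_0^{1/2}$ and $R_n(\hat h)-R_n^*\prec h_0^{2p+1}$. ∎

### A.3. Proof of Theorem 3

Take $\kappa(t)=K^{\rm ft}(bt)$. Up to terms free of $h$, criterion (9) equals $\mathrm{CV}_\kappa(h)$, and $Q_\kappa(\hat m_h)$ equals

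$$R^b(h)=\int(\hat m_h-m_b)^2f_bw=\{1+o(1)\}\|\hat m_h-m_b\|^2.$$

The lemmas are uniform in $b$, so a data-dependent pilot is allowed.

(i) Let $M^b(h)=\|m_h-m_b\|^2+V(h)$, with $V$ as in Lemma 5. That lemma gives

$$R^b(h)=M^b(h)+o_p(M^b(h)+h_0^{2p}).$$

The conditions on $b$ give $r_b^2/n\le Cn^{-\gamma}h_0^{2p}$ w.p.a.1 for some $\gamma>0$, also when $\lambda>0$. So the remainder in Lemma 4 is $o_p(M^b(h)+M^b(h')+h_0^{2p})$. By Lemma 7, uniformly in $z$ with $zh_0\in\mathcal H_n$,

$$M^b(zh_0)/(Ah_0^{2p})=F_\lambda(z)+o_p(1+z^{2p}+z^{-2\beta-1}).$$

Moreover, $F_\lambda(z)\ge c(1+z^{2p}+z^{-2\beta-1})$. Comparing $\tilde h$ with $h'=z_\lambda h_0$ thus gives

$$F_\lambda(\tilde h/h_0)\le F_\lambda(z_\lambda)+o_p(1).$$

Now

$$F_\lambda'(z)=2pz^{-2\beta-2}\{z^{p+2\beta+1}(z^p-\lambda^p)-1\}.$$

The term in braces is negative for $z\le\lambda$ and increases to infinity thereafter. So $z_\lambda$ is the unique minimiser of $F_\lambda$, and $\tilde h/h_0\xrightarrow{p}z_\lambda$. By (8), the ratio of losses tends to $F_0(z_\lambda)/F_0(1)$, which is the stated limit. It equals one exactly when $z_\lambda=1$, that is, when $\lambda=0$.

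(ii) For each $k$ and all large $n$, every $h\in\mathcal A_n$ satisfies $h^{-k}\le r_h\le n^{1/2}$. Hence every negative power of $n$ is $o(h^{2p})$, uniformly on $\mathcal A_n$. Lemmas 2 and 7 then give $R_n(h)=\{1+o_p(1)\}Ah^{2p}$.

The remainder in Lemma 4 is $\prec n^{-\delta/2}$. Comparing $\tilde h$ with $h'=b$, and using Lemma 2, gives $\|m_{\tilde h}-m_b\|\prec n^{-\delta/4}$. By Lemma 7, $|\tilde h^p-b^p|=o_p(\tilde h^p+b^p)$. Both assertions follow. ∎

### A.4. Proof of Theorem 4

A check accent indicates that $1/\varphi$ has been replaced by $G$. For $b\in\mathcal A_n(\delta/2)$, we have $\Omega_b\subset[-n,n]^d$ and $|\varphi|\ge n^{-1/2+\delta/4}$ on $\Omega_b$. Therefore

$$\sup_{\Omega_b}|\varphi G-1|\prec r_bn^{-1/2}.$$

Let $\phi_s(t)=n^{-1}\sum_jY_j^se^{\mathrm it\cdot W_j}$. Then

$$E\int_{\Omega_b}|\phi_s/\varphi|^2\le C(\|g_s\|_2^2+v_b).$$

Each $\Omega_b$ lies in one of $O(\log^dn)$ dyadic boxes for which this bound is $O(1)$. By Markov's inequality, $\int_{\Omega_b}|\phi_s/\varphi|^2\prec1$ uniformly in $b$.

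The Fourier transform of $\check g_{s,\kappa}-\hat g_{s,\kappa}$ is $\kappa(\varphi G-1)\phi_s/\varphi$. So, uniformly over multiplier pairs,

$$\|\check g_{s,\kappa}-\hat g_{s,\kappa}\|_2\prec\frac{r_b}{\sqrt n},\qquad\|\check g_{s,\kappa}-\hat g_{s,\kappa}\|_\infty\prec\sqrt{v_b},\qquad\|\check L_\kappa-L_\kappa\|_2\prec r_b\sqrt{v_b}. \tag{15}$$

The kernel bounds in (10) also hold for $\check L_\kappa$ w.p.a.1. Consequently, on $S$, the checked denominators are bounded below, $\check f_h-f_h\prec\sqrt{v_h}$ and $\check m_h-m_h\prec\sqrt{v_h}$. The derivative bounds in the proof of Lemma 6 remain valid, so that lemma holds for the checked estimators. Furthermore,

$$\|1_S(\check m_h-\hat m_h)\|_2\prec r_hn^{-1/2}. \tag{16}$$

The derivation of (18) below uses only these bounds, so (18) has a checked version. Let $\check P$ be the term $P$ there, computed with the checked kernels, and let $Z=\hat Q_\kappa-Q_\kappa$. Subtracting the two versions gives

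$$
\begin{aligned}
\check{\mathrm{CV}}_\kappa(h)-Q_\kappa(\check m_h)={}&\{\mathrm{CV}_\kappa(h)-Q_\kappa(\hat m_h)\}+(\check P-P)+\{Z(\check m_h)-Z(\hat m_h)\}\\
&+(\check Q_\kappa-\hat Q_\kappa)(\check m_h)+O_\prec(v_h\sqrt{v_b}).
\end{aligned}
$$

We bound the first four terms on the right in turn.

- Lemma 4 controls the difference of the first term between $h$ and $h'$.
- The second term is $\prec(\sqrt{v_h}+\sqrt{v_b})\sqrt{v_hv_b}$, by (10), (15) and the Cauchy–Schwarz inequality.
- The third term is $\prec r_h\sqrt{v_b/n}$, by (16) and Lemma 2.
- By (15), the difference of the fourth term between $h$ and $h'$ is
$$\prec r_bn^{-1/2}\|\check m_h-\check m_{h'}\|\prec r_bn^{-1/2}\big(\|m_h-m_{h'}\|+\sqrt{v_h+v_{h'}}\big).$$

For the pairs $(\kappa_1,b(h))$ and $(\kappa_2,b(h'))$ of Section A.1, each bound is at most $C\theta^C$ times the right side of (12). Since $|G|\le n^{1/2}$, Lemma 6 again removes the remaining frequencies. Thus (12) and (13) hold with $\check{\mathrm{CV}}-\check R_n$ in the definition of $\Delta$, and with $T$ unchanged.

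Finally, (11), (16) and Lemma 5 give

$$\check R_n(h)-R_n(h)\prec\psi(R_n(h)+1/n).$$

So (13) also holds with $\check{\mathrm{CV}}-R_n$, and the argument following (13) gives (7) for $R_n(\check h)$. In particular, $R_n(\check h)\prec R_n^*+1/n$. Since $\psi(R_n^*+1/n)\le C\{\psi(R_n^*)+1/n\}$, the last display gives (7) for $\check R_n(\check h)$. The remaining conclusions follow as in Section A.1. ∎

### A.5. Lemmas

Assumptions (1)–(3) and (5) are in force throughout. Lemmas 1–4 do not use Assumption (4). A family is *small* if it is deterministic and has at most $n^C$ members.

We use the inequality of Freedman (1975). If martingale differences are bounded by $M$ and their conditional variances sum to at most $s^2$, then their sum exceeds $x$ in absolute value with probability at most $2\exp\{-x^2/(2s^2+2Mx/3)\}$.

**Lemma 1.** *Consider a small family of tuples $(\kappa,b,a,u_1,\dots,u_n)$. Here $(\kappa,b)$ is a multiplier pair, $a\geq0$ is deterministic, and $u_j$ is an $L^2$ function determined by the first $j-1$ observations. If $\max_j\|u_j\|_2\prec a$, then for $s=0,1$,*

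$$\frac1n\sum_j\int u_j\{Y_j^sL_\kappa(\cdot-W_j)-g_{s,\kappa}\}\prec\frac{ar_b}{\sqrt n}.$$

*Proof.* Fix $\eta>0$ and put $a'=n^\eta a$. Replacing $u_j$ by zero when $\|u_j\|_2>a'$ changes nothing w.p.a.1. Let $T_j(z)=\int u_j(x)L_\kappa(x-z)dx$. Then

$$\|T_j\|_2\le Ca'r_b,\qquad\tau\|T_j\|_\infty\le C\tau a'r_b|b|^{-1/2}\le Ca'r_b\sqrt n.$$

Let $E_j$ denote expectation given the first $j-1$ observations. By Assumptions (1) and (2),

$$E_j[Y_j^{2s}T_j(W_j)^2]=E_j\int E[Y^{2s}|X=x]f(x)T_j(x+\epsilon_j)^2dx\le Ca'^2r_b^2.$$

Now multiply $Y_j^sT_j(W_j)$ by $1\{|Y_j|\le\tau\}$. This changes nothing w.p.a.1. By the Cauchy–Schwarz inequality, it changes the conditional mean by at most $Ca'r_bP(|Y|>\tau)^{1/2}\le Ca'r_bn^{-1/2}$.

By Freedman's inequality, the centred truncated sum exceeds $n^\eta a'r_b\sqrt n$ in absolute value with probability at most $2\exp(-cn^\eta)$. A union bound completes the proof. □

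**Discretisation.** In Lemmas 2, 4 and 5, it suffices to let $x$ and the bandwidths range over small grids. To see this, round each coordinate of $h$ up to a multiple of $H_nn^{-C_0}$, where $C_0$ is a large integer. The result $h^+$ lies in $\mathcal A_n$, with $r_{h^+}\le r_h$ and $v_{h^+}\le v_h$.

Let $J$ be Lipschitz and supported on $[-1,1]^d$; by Assumption (3), this includes $K^{\rm ft}$. Since $h_k\ge1/n$, the function $J(h\cdot)-J(h^+\cdot)$ is supported in $\Omega_h$ and bounded by $Cn^{1-C_0}$. Since $r_h\le n^{1/2}$, the corresponding kernels differ by $O(n^{3-C_0})$, both uniformly and in $L^2$. Each kernel is also Lipschitz in $x$ with constant $O(n^3)$.

On the event $\max_j|Y_j|\le\tau$, every quantity in these lemmas therefore changes by $O(n^{-2})$ when $C_0$ is large. For ratios, this uses the lower bound on the denominators, which follows from Lemma 2(a). Every asserted bound is at least $1/n$, so these changes are harmless.

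For the remaining lemmas, put

$$\xi_j=(Y_j-m_h)L_h(\cdot-W_j),\qquad\zeta_j=(Y_j-m_h)L_\kappa(\cdot-W_j),\qquad\bar\xi=n^{-1}\sum_j\xi_j.$$

The definition of $m_h$ gives $E\xi_j=0$ and $\hat m_h-m_h=\bar\xi/\hat f_h$.

**Lemma 2.** *(a) Let $(\kappa,b)$ range over a small family of multiplier pairs, or over the pairs $(J(b\cdot),b)$ for a fixed Lipschitz $J$. Uniformly in $x\in S$ and $k\le n$,*

$$n^{-1}\sum_{j\le k}\{Y_j^sL_\kappa(x-W_j)-g_{s,\kappa}(x)\}\prec\sqrt{v_b}.$$

*(b) Uniformly in $h\in\mathcal A_n$ and on $S$, we have $f_h\to f$ and $|m_h|\le C$. W.p.a.1, $\hat f_h$ and its leave-one-out versions exceed $c$, and $|\hat m_h|,|\hat m_{h,j}|\le C$. Moreover,*

$$\max_k\Big|n^{-1}\sum_{j\le k}\xi_j\Big|\prec\sqrt{v_h},\qquad\hat m_h-m_h=\bar\xi/f_h+O_\prec(v_h).$$

*Proof.* For (a), apply Lemma 1 with $u_j^{\rm ft}(t)=e^{\mathrm it\cdot x}1_{\Omega_b}(t)$ for $j\le k$, and $u_j=0$ for $j>k$. For $j\le k$, we have $\int u_jL_\kappa(\cdot-z)=L_\kappa(x-z)$ and $\|u_j\|_2\le C|b|^{-1/2}$.

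For (b), the statements on $f_h$ and $m_h$ follow from Assumptions (2) and (3). The rest follows from (a), the second bound in (10), and $v_h\le n^{-\delta}$. □

**Lemma 3.** *Consider a small family of tuples $(h,\kappa,b,\omega)$, where $h\in\mathcal A_n$, $(\kappa,b)$ is a multiplier pair, and $\omega$ is deterministic with $|\omega|\le C1_S$. Then*

$$n^{-2}\sum_{i\ne j}\int\xi_i(\zeta_j-E\zeta_j)\omega\prec r_b\sqrt{v_h/n}.$$

*Proof.* The terms with $i<j$ sum to $n^{-1}\sum_j\int u_j(\zeta_j-E\zeta_j)$, where $u_j=\omega n^{-1}\sum_{i<j}\xi_i$. By Lemma 2, $\max_j\|u_j\|_2\prec\sqrt{v_h}$. Apply Lemma 1 to $u_j$ with $s=1$, and to $u_jm_h$ with $s=0$. For the terms with $i>j$, reverse the order of the sample. □

**Lemma 4.** *Let $(\kappa,b)$ range over a family as in Lemma 2(a). Uniformly in $h,h'\in\mathcal A_n$,*

$$
\begin{aligned}
&\{\mathrm{CV}_\kappa(h)-Q_\kappa(\hat m_h)\}-\{\mathrm{CV}_\kappa(h')-Q_\kappa(\hat m_{h'})\}\\
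&\qquad\prec\frac{r_b}{\sqrt n}\big(\|m_h-m_{h'}\|+\sqrt{v_h+v_{h'}}\big)+(v_h+v_{h'})\sqrt{v_b}.
\end{aligned}\tag{17}
$$

*Proof.* Let $\ell_j=L_h(\cdot-W_j)/(n\hat f_h)$, which is $O(\sqrt{v_h})$ on $S$ w.p.a.1. Direct calculation gives $Y_j-\hat m_{h,j}=(Y_j-\hat m_h)/(1-\ell_j)$. By Lemma 2, on $S$,

$$(Y_j-\hat m_{h,j})^2-(Y_j-\hat m_h)^2=\frac{2(Y_j-m_h)\xi_j}{nf_h}+O_\prec\Big(\frac{\sqrt{v_h}}n(1+Y_j^2)|L_h(\cdot-W_j)|\Big).$$

Multiply by $L_\kappa(\cdot-W_j)w$, integrate, and average over $j$. The Cauchy–Schwarz inequality, (10) and $n^{-1}\sum_jY_j^2=O_p(1)$ give

$$\mathrm{CV}_\kappa(h)=\hat Q_\kappa(\hat m_h)+P+O_\prec(v_h\sqrt{v_b}),\qquad P=\frac2{n^2}\sum_j\int\xi_j\zeta_j\frac w{f_h}. \tag{18}$$

Put $Z=\hat Q_\kappa-Q_\kappa$, $Z_s=\hat g_{s,\kappa}-g_{s,\kappa}$ and $e_h=\hat m_h-m_h$. Note that $Z_1-m_hZ_0=n^{-1}\sum_j(\zeta_j-E\zeta_j)$. By Lemma 2,

$$
\begin{aligned}
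Z(\hat m_h)-Z(m_h)&=-2\int e_h(Z_1-m_hZ_0)w+\int e_h^2Z_0w\\
&=-\frac2{n^2}\sum_{i,j}\int\xi_i(\zeta_j-E\zeta_j)\frac w{f_h}+O_\prec(v_h\sqrt{v_b}).
\end{aligned}
$$

Lemma 3 bounds the terms with $i\neq j$. The terms with $i=j$ sum to

$$-P+\frac2n\int\bar\xi\,(E\zeta_1)\frac w{f_h}=-P+O_\prec(\sqrt{v_h}/n),$$

since $\|1_SE\zeta_1\|_2\le C$ by (10). Thus $P$ cancels, and

$$\mathrm{CV}_\kappa(h)-Q_\kappa(\hat m_h)=Z(m_h)+O_\prec\big(r_b\sqrt{v_h/n}+v_h\sqrt{v_b}\big).$$

Finally, Lemma 1 with deterministic $u_j$ gives

$$Z(m_h)-Z(m_{h'})=\int(m_h-m_{h'})\{(m_h+m_{h'})Z_0-2Z_1\}w\prec\frac{r_b}{\sqrt n}\|m_h-m_{h'}\|.\qquad\square$$

**Lemma 5.** *Suppose that Assumption (4) holds, and let $V(h)=n^{-1}E\|\xi_1/f_h\|^2$. Then $V(h)\asymp v_h$ uniformly on $\mathcal A_n$, for large $n$. Let $\mu$ be $m$ or any $m_b$ with $b\in\mathcal A_n$, and put $M=\|m_h-\mu\|^2+V(h)$. For every $\eta>0$, uniformly in $h$ and $\mu$,*

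$$\|\hat m_h-\mu\|^2=M+o_p(M+n^{-1+\eta}).$$

*Proof.* The upper bound on $V$ follows from (10). For the lower bound, conditioning on $(X,\epsilon)$ gives

$$nV(h)\ge c\int L_h(u)^2\chi_n(u)du,\qquad\chi_n(u)=E[\sigma^2(X)w(W+u)].$$

The measure $E[\sigma^2(X)1\{W\in dz\}]$ has an integrable density. Continuity of translation in $L^1$ therefore makes the $\chi_n$ equicontinuous. By Assumption (5), $\chi_n\ge c$ on a fixed neighbourhood of zero for large $n$.

As in Fan and Truong (1993), rescale the kernel to $\mathcal K_h(y)=|h|\rho_h^{-1}L_h(hy)$. Its Fourier transform is $K^{\rm ft}(s)/\{\rho_h\varphi(s/h)\}$. By Assumption (4), this converges boundedly and almost everywhere as $\max_kh_k\to0$, and the limit is nonzero. So $\mathcal K_h$ converges in $L^2$ to some $\mathcal K\neq0$. Hence

$$nV(h)\ge c\rho_h^2|h|^{-1}\int\mathcal K_h(y)^2\chi_n(hy)dy\ge cnv_h.$$

For the second assertion, Lemma 2 allows us to replace $\hat m_h-\mu$ by $m_h-\mu+\bar\xi/f_h$, since this changes the norm by $o_p(\sqrt{v_h})$. Expand the square. By Lemmas 1 and 3, the cross term and the off-diagonal part of $\|\bar\xi/f_h\|^2$ are $\prec r_h\sqrt{M/n}$.

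Separating the cases $nv_h\ge n^{\eta/2}$ and $nv_h<n^{\eta/2}$ in (11) gives

$$r_h^2/n\le Cn^{-\alpha\eta}(v_h+n^{-1+\eta}).$$

These two terms are therefore $o_p(M+n^{-1+\eta})$.

The diagonal part is $v_hn^{-1}\sum_jB_j$, where $0\le B_j=\|\xi_j/f_h\|^2/(nv_h)\le C(1+Y_j^2)$. Truncation at $|Y_j|\le\tau$ changes $EB_j$ by $o(1)$, uniformly in $h$. The truncated variables, and their variances, are at most $C\tau^2=Cn^{2/q}$. Since $q>2$, Freedman's inequality and a union bound show that the diagonal part is $V(h)+o_p(v_h)$. □

**Lemma 6.** *Suppose that Assumptions (4) and (6) hold, and let $\theta=n^\nu$ with $\nu>0$. W.p.a.1, for all $h\in\mathcal A_n$, all $j$, and each $u\in\{w\hat m_h,\,w\hat m_h^2,\,w\hat m_{h,j},\,w\hat m_{h,j}^2\}$,*

$$\int_{\|ht\|_\infty>\theta}|u^{\rm ft}(t)|\{n+|\varphi(t)|^{-1}\}dt\le n^{-3}.$$

*Proof.* Fix an integer $M$ and a coordinate $k$. The functions $f_h$ and $g_h$ are bounded and have spectrum in $\Omega_h$. Bernstein's inequality for such functions, $\|\partial_kF\|_\infty\le h_k^{-1}\|F\|_\infty$, shows that $h_k^i\partial_k^if_h$ and $h_k^i\partial_k^ig_h$ are bounded for $i\le M$.

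Apply Lemma 2(a) and (10) with $J(s)=(-\mathrm is_k)^iK^{\rm ft}(s)$. The same bounds then hold on $S$, w.p.a.1, for $\hat f_h$, $\hat g_h$ and their leave-one-out versions. The denominators exceed $c$ on $S$, and $H_n\ge h_k$. So the quotient rule and Assumption (6) give $|\partial_k^iu|\le Ch_k^{-i}1_S$ for $i\le M$.

Integrating by parts in the coordinate that maximises $h_k|t_k|$ yields

$$|u^{\rm ft}(t)|\le C(1+\|ht\|_\infty)^{-M}.$$

Also $|\varphi(t)|^{-1}\le Cr_h(1+\|ht\|_\infty)^{d\beta}$, with $r_h\le n^{1/2}$ and $|h|\ge1/n$. The integral is therefore at most $Cn^2\theta^{d\beta+d-M}$. Take $M$ large. □

**Lemma 7.** *Let $d=1$ and suppose that Assumption (7) holds. Uniformly in $h\le H_n$ and on $S$,*

$$m_h-m=h^pB+o(h^p),\qquad B=\frac{(-1)^p\mu_p}{p!}\,\frac{g^{(p)}-mf^{(p)}}f,$$

*and $\|B\|^2\to A$. If Assumption (4) also holds, then $nh^{2\beta+1}V(h)\to\Sigma$ uniformly on $\mathcal A_n$, and (8) holds.*

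*Proof.* The first part follows from $m_h-m=\{(g_h-g)-m(f_h-f)\}/f_h$, Taylor's theorem and dominated convergence.

For the second part, write

$$nh^{2\beta+1}V(h)=\int\mathcal K_h(y)^2\,E\Big[\{Y-m_h(W+hy)\}^2\frac{fw_n}{f_h^2}(W+hy)\Big]dy.$$

The variable inside the expectation is at most $C(1+Y^2)$. Since $W$ has a density, along any sequence $h\in\mathcal A_n$ this variable converges almost surely to $\{Y-m(W)\}^2w_\infty(W)/f(W)$. Moreover, $\mathcal K_h\to\mathcal K$ in $L^2$, and

$$\|\mathcal K\|_2^2=(2\pi|c_\epsilon|^2)^{-1}\int|t|^{2\beta}|K^{\rm ft}(t)|^2dt.$$

So the limit is $\Sigma$, which is positive by Lemma 5. Finally, $Ah^{2p}+\Sigma/(nh^{2\beta+1})\ge ch_0^{2p}$, which exceeds $1/n$ by a power of $n$. Lemma 5 now gives (8). □
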